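# Knowledge and Next Time in a First-Order Logic for Multi-Agent Systems: Degrees of Unsolvability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monodic first-order temporal-epistemic logic without *until* and without common knowledge. Formulas are interpreted on quantified interpreted systems with perfect recall, no learning, or both; synchronicity is not assumed. For every preorder prescribing how the agents' knowledge operators may be nested, we determine the degree of unsolvability of validity. Under perfect recall, a chain of $h+1\ge 2$ agents gives a $\Pi^0_{2h}$-complete logic. Under no learning, all such chains stay at the degree of the halting problem. Two agents who may reason about each other give a $\Pi^1_1$-complete logic in all three classes. In these classes the validities are recursively enumerable exactly when operators of distinct agents are never nested.

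## 1. Introduction

Specifications of multi-agent systems often combine knowledge, time and quantification over data. The usual way to keep such a language axiomatisable is to make it *monodic*, so that a modal operator applies only to formulas with at most one free variable. Belardinelli and Lomuscio (2012) proposed calculi for the monodic fragment on systems whose agents have perfect recall or do not learn. We ask how much of this language any calculus can cover.

Failures of axiomatisability in first-order modal logic are usually caused by a fixpoint operator, such as *until* or common knowledge. We therefore remove both and keep only *next* and individual knowledge. On synchronous systems the remaining logic translates into classical first-order logic. On asynchronous systems it turns out to reach every even level of the arithmetical hierarchy, and also $\Pi^1_1$. The level depends on which agents may reason about which.

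### 1.1 State of the Art

In the propositional case, Halpern and Vardi (1989) showed that the logics of perfect recall and of no learning are decidable in the absence of common knowledge. Their complexity is a tower of exponentials whose height grows with the alternation of agents. Halpern, van der Meyden and Vardi (2004) axiomatised them. Witzel (2010) axiomatised perfect recall in a propositional S5 setting with next-step operators only.

Hodkinson, Wolter and Zakharyaschev (2000) introduced the monodic fragment of first-order linear temporal logic, and Wolter and Zakharyaschev (2002) axiomatised it. Modalities that do not interact behave well: fusions of Kripke complete one-variable logics without equality preserve decidability (Kontchakov, Shatov, & Wolter, 2026).

The closest negative results use unbounded temporal operators. One-variable first-order branching-time logic is undecidable with *eventually* as its only temporal operator (Hodkinson, Wolter, & Zakharyaschev, 2002). One-variable linear temporal logic with *eventually* and counting has a $\Sigma^1_1$-complete satisfiability problem over the natural numbers with constant domains (Hampson & Kurucz, 2015).

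### 1.2 The Present Contribution

Our language has no unbounded temporal operator, no counting and no equality. We classify its fragments over three asynchronous classes of systems, with matching upper and lower bounds (Theorem 1). Perfect recall and no learning are usually presented as dual, but they behave very differently here. Each further level in a hierarchy of agents adds exactly two number quantifiers under perfect recall. Under no learning, levels beyond the second add nothing.

The classification also corrects the literature. Theorems 1 and 2 of Belardinelli and Lomuscio (2012) assert that these three classes have sound and complete calculi. For two or more agents this is impossible, even after *until* is removed. Our argument is independent of their proof and does not try to locate the faulty step.

We borrow several tools. Quasimodels, surrogates and the duplication of individuals come from Hodkinson et al. (2000) and Gabbay, Kurucz, Wolter and Zakharyaschev (2003). Coding pairs of individuals in a third dimension is familiar from products of modal logics (Gabbay et al., 2003). Synchronising runs by an alternating letter goes back to Halpern and Vardi (1989), and stratifying types by the nesting of agents appears in Halpern et al. (2004).

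#### 1.2.1 Structure of the Paper

Section 2 fixes the languages and the semantics, and Section 3 states the classification. Section 4 develops the constructions common to all cases, which Section 5 applies to each class. Section 6 concludes.

## 2. First-Order Temporal-Epistemic Logics

### 2.1 Languages

Let $Ag=\{1,\dots,m\}$. Formulas are built from variables, constants and predicate symbols by the Boolean connectives, the quantifiers, the operator $\bigcirc$, and the operators $K_i$ for $i\in Ag$. Predicates of arity $0$ are propositional letters. There are no function symbols and no equality. We write $\bar K_i$ for $\neg K_i\neg$.

A formula is *monodic* if each subformula $\bigcirc\psi$ or $K_i\psi$ has at most one free variable. It is *monadic* if its predicates have arity at most $1$. A *one-variable* formula is a monadic formula whose only term is $x$. We write $nd(\psi)$ for the nesting depth of $\bigcirc$ in $\psi$.

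### 2.2 Quantified Interpreted Systems

**Definition 1.** A *quantified interpreted system* (QIS) consists of:

- a non-empty set $\mathcal R$ of runs, the pairs $(r,n)\in\mathcal R\times\mathbb N$ being its *points*;
- an equivalence relation $\sim_i$ on points for each agent $i$, whose classes are the *$i$-cells*;
- a first-order structure at each point, all with the same domain and the same interpretation of constants.

The formula $\bigcirc\psi$ holds at $(r,n)$ if $\psi$ holds at $(r,n+1)$. The formula $K_i\psi$ holds at a point if $\psi$ holds throughout its $i$-cell.

This is the semantics of Belardinelli and Lomuscio (2012): take the $i$-cell of a point as the local state of $i$, and the point itself as the state of the environment.

The *$i$-past* of $(r,n)$ is the sequence of $i$-cells of $(r,0),\dots,(r,n)$ with consecutive repetitions deleted. The *$i$-future* is obtained in the same way from $(r,n),(r,n+1),\dots$.

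**Definition 2.** A QIS has *perfect recall* (*pr*) if, for each $i$, points in the same $i$-cell have the same $i$-past. It has *no learning* (*nl*) if they have the same $i$-future.

These conditions are equivalent to those used by Belardinelli and Lomuscio (Halpern et al., 2004, Lemmas 2.2 and 2.3). They define the classes $\mathcal{QIS}^{pr}_m$, $\mathcal{QIS}^{nl}_m$ and $\mathcal{QIS}^{nl,pr}_m$. Under perfect recall a cell occurs at most once in a past, since all its points have pasts of the same length.

### 2.3 The Nesting Fragments

**Definition 3.** Let $\preceq$ be a preorder on $Ag$. The fragment $\mathcal N(\preceq)$ consists of the monodic formulas in which $K_j$ occurs in the scope of $K_i$ only if $j\preceq i$.

For example, $K_1\forall x(\mathit{Request}(x)\to\bigcirc K_2\mathit{Request}(x))$ belongs to $\mathcal N(\preceq)$ when $2\preceq1$. The universal preorder gives all monodic formulas of our language.

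The *height* of a partial order is the largest $h$ for which there is a chain $i_0\succ\dots\succ i_h$. At height $0$, operators of distinct agents are never nested.

## 3. The Classification

Hardness and completeness refer to computable many-one reductions.

**Theorem 1.** *Validity for the monadic formulas of $\mathcal N(\preceq)$ is classified as follows. All lower bounds hold for one-variable formulas.*

| The preorder $\preceq$ | $\mathcal{QIS}^{pr}_m$ | $\mathcal{QIS}^{nl}_m$ | $\mathcal{QIS}^{nl,pr}_m$ |
|---|---|---|---|
| partial order of height $0$ | decidable | decidable | decidable |
| partial order with exactly one non-maximal agent | $\Pi^0_2$-complete | $\Pi^0_1$-complete | $\Pi^0_2$-complete |
| any other partial order, of height $h$ | $\Pi^0_{2h}$-complete | $\Pi^0_1$-complete | $\Pi^1_1$-complete |
| not antisymmetric | $\Pi^1_1$-complete | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

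*For the whole of $\mathcal N(\preceq)$ the table holds with two changes: "decidable" becomes "$\Sigma^0_1$-complete", and "$\Pi^0_1$-complete" becomes "$\Pi^0_1$-hard and Turing equivalent to the halting problem".*

**Corollary 1.** *On each of the three classes, the validities of $\mathcal N(\preceq)$ are recursively enumerable iff $\preceq$ is equality. In particular, for $m\ge2$ no sound, recursively enumerable calculus proves all the until-free one-variable validities of the class.*

The bounds for perfect recall are proved uniformly in $h$, which gives the following.

**Corollary 2.** *Allow agents $1,2,3,\dots$, and allow $K_j$ in the scope of $K_i$ only if $j\ge i$. Validity of the resulting until-free monodic formulas under perfect recall is many-one equivalent to true first-order arithmetic.*

**Remark 1.** Asynchrony is essential. Suppose that $(r,n)\sim_i(r',n')$ implies $n=n'$. Then the truth of $\phi$ at time $n$ depends only on the times $n,\dots,n+nd(\phi)$. These form a classical structure with a sort for runs, a sort for individuals, and finitely many equivalence relations on runs. Perfect recall and no learning become inclusions between consecutive relations. Conversely, any such structure extends to a synchronous system by repeating its last instant. So until-free validity on the synchronous subclass of each of our classes is recursively enumerable.

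From now on we work with satisfiability.

## 4. The Main Constructions

### 4.1 Simulating Always and Until

For propositional letters (or negated letters) $e$ and $p$, define

$$
\begin{aligned}
\mathit{tick}_i &:= K_i(e\wedge\bigcirc\neg e)\vee K_i(\neg e\wedge\bigcirc e),\\
\mathit{hold}_i &:= \bar K_ip\wedge K_i{\bigcirc}\neg p,\\
\mathsf G_i\psi &:= \mathit{hold}_i\wedge K_i(\bigcirc\mathit{hold}_i\wedge\psi),\\
\mathsf U_i(\psi,\theta) &:= K_ip\wedge\bar K_i{\bigcirc}\neg p\wedge K_i\big(\psi\wedge(\bigcirc\neg K_ip\to\theta)\big).
\end{aligned}
$$

Each agent has its own letters $e=e_i$ and $p=p_i$. All four formulas have a constant truth value on each $i$-cell.

**Lemma 1.**

*(a) No run has two consecutive points in an $i$-cell that satisfies $\mathit{tick}_i$.*

*(b) Under perfect recall, if $\mathsf G_i\psi$ holds at $(r,n)$, then $r$ never leaves the $i$-cell of $(r,n)$. Hence $\psi$ holds at $(r,n')$ for all $n'\ge n$.*

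*(c) Under no learning, if $\mathsf U_i(\psi,\theta)$ holds at $(r,n)$, then for some $n'\geq n$, $\psi$ holds at $(r,n),\dots,(r,n')$ and $\theta$ holds at $(r,n')$.*

*(d) If an $i$-cell is a final segment of one run, $\psi$ holds throughout it, and $p_i$ holds at its first point only, then it satisfies $\mathsf G_i\psi$.*

*(e) If an $i$-cell is a finite interval of one run, $\psi\wedge p_i$ holds throughout it, $\theta$ holds at its last point, and $p_i$ fails at the next point, then it satisfies $\mathsf U_i(\psi,\theta)$.*

**Proof.** Parts (a), (d) and (e) are immediate.

For (b), suppose that $r$ moves from the cell $c$ of $(r,n)$ to a cell $c'\ne c$. Both cells satisfy $\mathit{hold}_i$, so $c'$ contains a point satisfying $p$. The past of that point ends with $c,c'$. It therefore has a predecessor, which lies in $c$ or $c'$. But $\bigcirc\neg p$ holds throughout both cells, a contradiction.

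For (c), some point of the cell $c$ of $(r,n)$ has its successor in a cell $c'$ where $K_ip$ fails. Thus $c'\ne c$, and the future of $(r,n)$ begins with $c,c'$. Take for $n'$ the last time before $r$ moves to $c'$. $\square$

### 4.2 Checking Computations

Let $M$ be a deterministic Turing machine with a one-way infinite tape, which initially holds an infinite word over a finite alphabet $\Sigma$. The head starts at the left end and never moves off it. We say that $M$ *rejects* a finite word $u$ if it halts on $u$ without leaving the squares occupied by $u$. Thus $M$ halts on an infinite word iff it rejects some prefix.

Fix exclusive and exhaustive propositional formulas $[\sigma]$, for $\sigma\in\Sigma$, so that every run *spells* a word. A further letter $s$ marks the start.

**Lemma 2.** *From $M$ and an agent $j$ one can compute a one-variable sentence $\chi_j$, mentioning no other agent, with the following properties.*

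*(a) Assume perfect recall or no learning. If $s$ holds at $(r,n_0)$ and $\chi_j$ holds at $(r,n_0),\dots,(r,n_1)$, then $M$ does not reject the word spelt by these points.*

*(b) If $M$ does not halt on $w\in\Sigma^\omega$, there is a QIS with domain $\mathbb N$ and runs $r_0,r_1,\dots$, all spelling $w$, in which $\chi_j$ holds everywhere. Its $j$-cells are the sets $\{(r_k,n):k\in\mathbb N\}$, and $s$ holds exactly at time $0$.*

**Proof.** Write a configuration as a sequence of *symbols*. A symbol is a tape letter paired either with the state, if the head is there, or with a mark $<$ or $>$, according as the square is left or right of the head. A *tile* is a triple of symbols whose second components are consistent with this convention.

Say that $\tau'$ *overlaps* $\tau$ if its first two symbols are the last two of $\tau$. Say that $\tau'$ *follows* $\tau$ if the middle symbol of $\tau$ carries no halting state and one step of $M$ turns it into the middle symbol of $\tau'$. This does not depend on the tape letters of outer symbols marked $<$ or $>$.

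Choose pairwise exclusive Boolean combinations $T_\tau(x)$ of unary predicates, and further unary predicates $A,B,Z$. Let the quantifier-free formula $\mathit{init}(x)$ say that the middle symbol of the tile of $x$ is the current letter of $\Sigma$, paired with the initial state if $s$ holds and with $>$ otherwise. The sentence $\chi_j$ is the conjunction of

$$\mathit{tick}_j\wedge\bigcirc\neg s\wedge\forall x\bigvee_\tau K_jT_\tau(x), \tag{1}$$

$$\forall x\bigvee_{\tau'\text{ overlaps }\tau}\big(T_\tau(x)\wedge\bigcirc T_{\tau'}(x)\big), \tag{2}$$

$$\exists xZ(x)\wedge\forall x\big(Z(x)\to\mathit{init}(x)\wedge\bigcirc Z(x)\big), \tag{3}$$

$$\forall x\bar K_j\big(A(x)\wedge\exists xB(x)\big), \tag{4}$$

$$K_j\forall x\big((A(x)\leftrightarrow\bigcirc A(x))\wedge(B(x)\leftrightarrow\bigcirc B(x))\big), \tag{5}$$

$$K_j\bigwedge_{\tau'\text{ does not follow }\tau}\neg\big(\exists x(A(x)\wedge T_\tau(x))\wedge\exists x(B(x)\wedge T_{\tau'}(x))\big). \tag{6}$$

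For (a), let $u$ be the word spelt and let $c_n$ be the $j$-cell of $(r,n)$. By (1) and (2), each individual has one tile on each of $c_{n_0},\dots,c_{n_1}$, and consecutive tiles overlap. Call this sequence its *column*.

Given an individual $a$, apply (4) at time $n_1$ under perfect recall, or at time $n_0$ under no learning. By Lemma 1(a), the witnessing run passes through $c_{n_0},\dots,c_{n_1}$ at consecutive times. By (5), there is $a'$ such that $A(a)$ and $B(a')$ hold at all these points. By (6), each tile in the column of $a'$ follows the corresponding tile of $a$.

By (3), the middle symbols of some column form the initial configuration on $u$. Suppose that a column represents a configuration with the head inside $u$. Its two outermost symbols are then marked $<$ and $>$. By the previous paragraph the configuration is not halting, and some column represents the next configuration on the squares of $u$. By induction, $M$ does not reject $u$.

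For (b), give the individual $k$ at time $n$ the tile centred on square $n$ of the $k$-th configuration, padding the left end with a symbol marked $<$. Let $e_j$ hold at even times and put $Z=\{0\}$. On $r_k$ put $A=\{k\}$ and $B=\{k+1\}$. $\square$

We call the system in (b) the *$j$-bundle* for $w$. In the models built below, unspecified cells are singletons and unspecified letters are false. A cell that is an interval of a single run never violates perfect recall or no learning.

For the $\Sigma^1_1$ bounds we use the fact that having an infinite branch is $\Sigma^1_1$-complete for recursive trees of finite sequences of natural numbers (Rogers, 1967). Given such a tree, let $W$ be the recursive set of finite prefixes of the words

$$02\,(01)^{n_1+1}2\cdots(01)^{n_k+1}2\,(01)^\omega,\qquad (n_1,\dots,n_k)\text{ in the tree}.$$

Call an infinite word *recurrent* if all its finite prefixes lie in $W$ and it contains infinitely many $2$s. A recurrent word exists iff the tree has an infinite branch. Let $M_W$ be a machine that halts exactly on the words with a prefix outside $W$.

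### 4.3 Quasimodels

Fix a partial order $\preceq$, one of the three classes, and a sentence $\phi\in\mathcal N(\preceq)$. Put $d=nd(\phi)$.

We may assume that $\phi$ has no constants. To remove them, recursively replace $\forall x\psi$ by $\forall x\psi\wedge\bigwedge_c\psi[x/c]$. Then replace each atom containing constants by a new predicate of its remaining places. A model of the result gives a model of $\phi$ on the same runs, with one new individual for each constant, and the converse is clear.

We also put $\phi$ in negation normal form, treating $\exists$ and $\bar K_i$ as primitive. Let $cl$ be the set of its subformulas with at most one free variable. A *type* is any subset of $cl$, read as a set of formulas that must be true. Its *$i$-part* consists of its members beginning with $K_i$ or $\bar K_i$. A *state* is a non-empty set of types.

For each $\theta\in cl$ beginning with a modal operator, take a new unary predicate $P_\theta$. Obtain $\overline\psi$ from $\psi$ by replacing each outermost such $\theta$ by $P_\theta(y)$ if $y$ is free in $\theta$, and by $\exists yP_\theta(y)$ if $\theta$ is a sentence.

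**Definition 4.** A state is *realisable* if there are a classical structure and a map $\tau$ from its domain onto the state such that:

- $P_\theta$ holds of $a$ iff $\theta\in\tau(a)$;
- $\overline\psi$ holds of $a$ whenever $\psi\in\tau(a)$.

Coding $\tau$ by unary predicates turns realisability into classical satisfiability. It is therefore $\Pi^0_1$, and it is decidable when $\phi$ is monadic.

**Definition 5.** Let $\mathcal Q$ be a set of states. A *quasi-run over $\mathcal Q$* is defined on a non-empty initial segment of $\mathbb N$. It consists of a non-empty set $T$ of sequences of types, called *threads*, and for each agent $i$ a partition of the segment into intervals, called *$i$-blocks*. We require:

1. $\{t(n):t\in T\}\in\mathcal Q$ for all $n$;
2. if $\bigcirc\psi\in t(n)$ and $t(n+1)$ is defined, then $\psi\in t(n+1)$;
3. if $K_i\psi\in t(n)$, then $\psi\in t(n)$;
4. the $i$-part of each thread is constant on each $i$-block.

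Unless specified, $\mathcal Q$ is the set of all realisable states. There are finitely many quasi-runs of each finite length. An infinite chain of finite quasi-runs, each properly extending the previous one, has a *limit*. Its threads are the infinite sequences whose restrictions are threads of the members of the chain. Its restrictions are the given quasi-runs.

A thread determines a sequence of $i$-parts, one for each $i$-block. Its *$i$-view at $n$* depends on the class:

- for *pr*, it is the part of this sequence up to and including the block of $n$;
- for *nl*, it is the part from the block of $n$ onwards;
- for *nl,pr*, it is the whole sequence, with the block of $n$ marked.

**Definition 6.** Let $V$ be the set of $i$-views at $n$ of all threads of a quasi-run, and let $v$ be the view of a thread $t$. The quasi-run *raises* the *$i$-request* $(V,v,\psi)$ if $\bar K_i\psi\in t(n)$. It *answers* this request if $\psi\in t(n)$. It *answers $\phi$* if $\phi\in t(0)$ for some thread $t$.

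A *quasimodel* is a set of infinite quasi-runs in which $\phi$, and every request raised by a member, is answered by a member.

A request records the whole set $V$ because one witnessing run has to serve all individuals at once.

**Lemma 3.** *If there is a quasimodel over a set of realisable states, then $\phi$ is satisfiable in the class.*

**Proof.** Let the domain $\mathcal D$ have cardinality $\kappa=2^{\aleph_0}$. We build a tree of runs. Each run $r$ carries a member of the quasimodel and a map $f_r$ from $\mathcal D$ onto its threads, with all fibres of size $\kappa$. The root carries a member answering $\phi$.

Whenever $\bar K_i\psi\in f_r(a)(n)$, add a child $r'$ carrying a member that answers the corresponding request $(V,v,\psi)$, say by the thread $t'$ at time $n'$. Each view in $V$ belongs to $\kappa$ individuals at $(r,n)$. It also belongs to at least one and at most $\kappa$ threads of the new member at $n'$. So we can choose $f_{r'}$ so that every individual keeps its view and $f_{r'}(a)=t'$. *Link* the $i$-blocks of $r$ listed in the view to the corresponding $i$-blocks of $r'$.

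Let $\sim_i$ relate two points if their $i$-blocks are equal or joined by a chain of links. Each individual then has a constant $i$-part on each cell. If the class requires perfect recall, linked blocks are both first or have linked predecessors, so equivalent points have the same past. If it requires no learning, linked blocks are both last or have linked successors, so equivalent points have the same future.

At $(r,n)$, take a countable structure and a map $\tau$ realising the state. Choose a surjection $\pi$ from $\mathcal D$ onto its domain with $\tau(\pi(a))=f_r(a)(n)$, and pull the predicates back along $\pi$. This preserves classical formulas, since there is no equality.

By induction on $\psi\in cl$, if $\psi\in f_r(a)(n)$ then $\psi$ holds of $a$ at $(r,n)$. For $\bigcirc$ use condition 2. For $K_i$ use condition 3 and the constancy of $i$-parts on cells. For $\bar K_i$ use the child. In the remaining cases $\overline\psi$ holds of $a$. It is positive in the predicates $P_\theta$ that occur in it, and each of these implies its $\theta$ by the induction hypothesis. Hence $\phi$ holds at time $0$ of the root. $\square$

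Call a quasi-run *$L$-bounded* if each agent has at most $L$ blocks. Only finitely many requests can be raised or answered by such quasi-runs.

**Lemma 4.** *Given $\phi$, $\mathcal Q$, $L$ and a finite set $F$ of requests with finite views, it is decidable whether some infinite $L$-bounded quasi-run over $\mathcal Q$ raises only members of $F$ and answers a given request (or $\phi$). Hence it is decidable whether there is a quasimodel of $L$-bounded quasi-runs over $\mathcal Q$.*

**Proof.** Try each choice of the numbers $\lambda_i\le L$ of blocks. The *profile* of a thread lists its whole sequence of $i$-parts for each $i$. The *summary* at $n$ consists of the current block numbers $k_i$ and the set of pairs $(t(n),\text{profile of }t)$. It determines the requests raised and answered at $n$.

Form a finite graph whose vertices are the candidate summaries satisfying conditions 1 and 3, in which the $i$-part of each type is entry $k_i$ of the $i$-th sequence in its profile. Say that one pair *continues* another if their profiles agree and their types satisfy condition 2. Draw an edge when each $k_i$ grows by $0$ or $1$, every pair of the source has a continuation in the target, and every pair of the target continues one in the source.

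An infinite quasi-run with $\lambda_i$ blocks for each $i$ gives an infinite path that starts with all $k_i=1$ and reaches $k_i=\lambda_i$ for all $i$. Conversely, such a path is the sequence of summaries of the quasi-run whose threads are given by all chains of continuations. The first question is thus a question about reachability and cycles in a finite graph. For the second, try every $F$. $\square$

### 4.4 Extracting Quasi-Runs

Fix a QIS in the class. We extract quasi-runs from it that record only the formulas still needed at each time.

Take a point $(r,n_0)$ and count time from $n_0$. An *$i$-stay* is a maximal interval during which $r$ remains in one $i$-cell. For the class *nl* only, we cut an infinite stay into singletons and count these as stays. Let $k_i(n)\ge1$ be the number of the stay containing $n$. Add an auxiliary agent $*$ above all others, with $k_*(n)=n+1$. The word "maximal" will always refer to $Ag$. Let $cl_i$ consist of the members of $cl$ that mention only agents $\preceq i$.

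A *budget* assigns $\ell_i\in\mathbb N\cup\{\infty\}$ to each $i\in Ag\cup\{*\}$, so that for all $n$

$$j\prec i\ \text{ and }\ k_i(n)\le\ell_i\quad\text{imply}\quad d+k_j(n)\le\ell_j. \tag{7}$$

Given a budget, put

$$\Gamma_n=\bigcup_i\{\psi\in cl_i: nd(\psi)+k_i(n)\le\ell_i\}.$$

The *extracted quasi-run* has a thread $t_a$ for each individual $a$, where $t_a(n)$ consists of the members of $\Gamma_n$ true of $a$ at $(r,n_0+n)$. Its $i$-blocks are the first $\ell_i$ stays, followed by the union of the remaining stays, if any.

**Lemma 5.** *This is a quasi-run. Suppose that it raises an $i$-request at $n$, and let $k=k_i(n)$. Then $k\le\ell_i$. Moreover, there is a point such that every quasi-run extracted there with $i$-budget $\ell'$ answers the request, where*

$$\ell'=\min(\ell_i,k+d)\ \text{ for } pr,\qquad \ell'=\ell_i-k+1\ \text{ for } nl,\qquad \ell'=\ell_i\ \text{ for } nl,pr.$$

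**Proof.** The set $\Gamma_n$ is closed under subformulas within $cl$. This gives condition 3. It also gives condition 1, using the structure at $(r,n_0+n)$. Condition 2 holds because $k_i(n+1)\le k_i(n)+1$.

Let $\theta\in cl$ begin with $K_j$ or $\bar K_j$. By Definition 3, $\theta\in cl_j$, and $\theta\in cl_i$ only if $j\preceq i$. So (7) gives

$$\theta\in\Gamma_n\quad\text{iff}\quad nd(\theta)+k_j(n)\le\ell_j. \tag{8}$$

This proves condition 4 and the inequality $k\le\ell_i$.

Let the request come from $\bar K_i\psi\in t_a(n)$. Choose $(r',n')\sim_i(r,n_0+n)$ at which $\psi$ holds of $a$. For *nl*, extract at $(r',n')$. In the other two classes the two points have the same past, so $r'$ visits the $i$-cell of $(r,n_0)$ at some time $\le n'$; extract there.

In each case, corresponding stays covered by the views lie in the same cells. By (8) and the choice of $\ell'$, they record the same formulas beginning with $K_i$ or $\bar K_i$. A merged final block occurs in both views or in neither, and its $i$-parts are empty. So every individual has the same view in both quasi-runs. Finally, $\psi$ is recorded at $(r',n')$, because $\psi\in cl_i$ and $nd(\psi)=nd(\bar K_i\psi)$. $\square$

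The *root budget* is $d+1$ for $*$, $2d+1$ for maximal agents, and $\infty$ for the others. It satisfies (7). A quasi-run extracted with $\ell_*=d+1$ at a point satisfying $\phi$ answers $\phi$.

A budget is *$i$-focused* if it is $0$ on all $j\not\preceq i$. The extracted quasi-run then raises only $j$-requests with $j\preceq i$. Any value of $\ell_i$ extends to an $i$-focused budget by taking $\infty$ strictly below $i$.

We can now settle the first row of Theorem 1 and the general upper bound.

**Lemma 6.** *In each of the three classes, satisfiability is $\Sigma^1_1$ for every preorder. For the partial order of height $0$ it is $\Pi^0_1$-complete, and it is decidable for monadic formulas.*

**Proof.** Regard a model as a classical structure with sorts for runs, times and individuals. Take a countable elementary substructure containing all times and the run of evaluation. It satisfies the formula, and both *pr* and *nl* pass to subsets of runs. The existence of a countable model in the class is $\Sigma^1_1$.

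At height $0$, use the root budget and Lemma 5 with focused budgets. They show that the extracted quasi-runs with all budgets at most $2d+1$ form a quasimodel. With Lemma 3, $\phi$ is satisfiable iff there is a quasimodel of $(2d+2)$-bounded quasi-runs over some set $\mathcal Q$ of realisable states. There are finitely many sets $\mathcal Q$, so Lemma 4 gives both upper bounds. Hardness is inherited from classical logic. $\square$

## 5. Dealing with each Class

### 5.1 The Class $\mathcal{QIS}^{pr}_m$

The lower bound alternates two moves. An agent requests a witness at every time along a run, which gives a universal quantifier. Each witness copies the word spelt so far and adds a finite block of unbounded length, which gives an existential quantifier.

**Lemma 7.** *If $\preceq$ has a chain of $h+1\ge2$ agents, one-variable satisfiability in $\mathcal{QIS}^{pr}_m$ is $\Sigma^0_{2h}$-hard. For $h=1$ the same holds in $\mathcal{QIS}^{nl,pr}_m$.*

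**Proof.** Rename the agents of the chain $0\succ1\succ\dots\succ h$, and let number variables range over positive integers. A $\Sigma^0_{2h}$ statement can be written effectively as $\exists k'R_1(1,k')$, where $R_h(k_0,\dots,k_{2h-1})$ is $\Pi^0_1$ and

$$R_l(\vec k)\iff\forall k\,\exists k'\,R_{l+1}(\vec k,k,k')\qquad(1\le l<h).$$

The first argument $k_0$ is a dummy. Over $\Sigma=\{0,\dots,2h\}$ put

$$\langle k_0,\dots,k_{g-1}\rangle=0^{k_0}1^{k_1}\cdots(g-1)^{k_{g-1}}g^\omega.$$

Let $M$ halt exactly on the words that begin with $0^{k_0}\cdots(2h-1)^{k_{2h-1}}(2h)$ for some $\vec k$ falsifying $R_h$. Put $\theta_h=\chi_h$, and for $l<h$ define

$$
\begin{aligned}
\eta_l:={}&\bar K_l[2l{+}2]\wedge\mathsf G_l\Big(\theta_{l+1}\wedge\big([2l{+}1]\to\bigcirc([2l{+}1]\vee[2l{+}2])\big)\wedge\big([2l{+}2]\to\bigcirc[2l{+}2]\big)\Big),\\
\theta_l:={}&\mathit{tick}_l\wedge(K_ls\vee K_l\neg s)\wedge\bigvee_\sigma K_l[\sigma]\wedge K_l\theta_{l+1}\\
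&\wedge K_l{\bigcirc}(\mathit{hold}_l\to[2l{+}1])\wedge([2l]\to\bar K_l{\bigcirc}\eta_l).
\end{aligned}
$$

We show that $\phi=s\wedge[0]\wedge\theta_0$ is satisfiable iff $\exists k'R_1(1,k')$.

*From a model to the statement.* Let $l<h$. Suppose that $s$ holds at $(r,n_0)$, and that the points $(r,n_0),\dots,(r,n_1)$ satisfy $\theta_l$ and spell $0^{k_0}\cdots(2l)^{k_{2l}}$. We claim that some run, from a point satisfying $s$ onwards, satisfies $\theta_{l+1}$ and spells $\langle k_0,\dots,k_{2l},k'\rangle$ for some $k'$.

Let $c_n$ be the $l$-cell of $(r,n)$. Some point of $c_{n_1}$ has its successor in a cell $c$ satisfying $\eta_l$. By Lemma 1(a), the past of $c$ ends with $c_{n_0},\dots,c_{n_1},c$. Choose a run $r'$ through a point of $c$ with letter $2l+2$. It spends one step in each of $c_{n_0},\dots,c_{n_1}$, where it copies $s$ and the letters of $r$ and satisfies $\theta_{l+1}$. It then enters $c$, with letter $2l+1$ because $c$ satisfies $\mathit{hold}_l$. By Lemma 1(b) it stays there, satisfying $\theta_{l+1}$ and spelling $(2l+1)^{k'}(2l+2)^\omega$. This proves the claim.

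Now let $1\le l\le h$. If a run, from a point satisfying $s$ onwards, satisfies $\theta_l$ and spells $\langle k_0,\dots,k_{2l-1}\rangle$, then $R_l(\vec k)$ holds. For $l=h$ this is Lemma 2(a). For $l<h$ it follows by downward induction, applying the claim to every value of $k_{2l}$. Finally, the claim with $l=0$ and $n_0=n_1$ shows that a model of $\phi$ yields $\exists k'R_1(1,k')$.

*From the statement to a model.* We prove the following by downward induction on $l\ge1$. Let $\vec k$ have length $g\le2l$, and assume $R_l(\vec k)$ if $g=2l$. Then there is a system with perfect recall and domain $\mathbb N$ in which some run spells $\langle\vec k\rangle$, satisfies $\theta_l$ throughout, and satisfies $s$ exactly at time $0$.

For $l=h$ take a bundle. For $l<h$, the induction hypothesis gives a system with a run $r$ that spells $\langle\vec k\rangle$ and satisfies $\theta_{l+1}$. If $g=2l$, it also gives, for each $k\ge1$, a system with a run $r_k$ that spells some $\langle\vec k,k,k'\rangle$ and satisfies $\theta_{l+1}$.

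Take the disjoint union of the sets of runs. Let $N$ be the sum of the entries of $\vec k$. Redefine the $l$-cells to be

$$c_n=\{(r,n)\}\cup\{(r_k,n):n<N+k\},\qquad c'_k=\{(r_k,n):n\ge N+k\},$$

and singletons elsewhere. Let $e_l$ hold at even times and $p_l$ exactly at the points $(r_k,N+k)$. Perfect recall holds, and the truth of $\theta_{l+1}$ is unaffected.

If $(r,n)$ has letter $2l$, then $g=2l$ and $n=N+k-1$ for some $k\geq 1$. The successor of $(r_k,n)\in c_n$ lies in $c'_k$, which satisfies $\eta_l$ by Lemma 1(d). A successor of a point of $c_n$ satisfies $\mathit{hold}_l$ only if it is the first point of some $c'_k$, and that point has letter $2l+1$. The other conjuncts of $\theta_l$ are immediate.

If $R_1(1,k')$ holds, take the resulting system and run $r$ for $\langle1,k'\rangle$. Make $\{(r,0)\}$ and $\{(r,n):n\ge1\}$ cells of agent $0$, with $e_0$ true at even times and $p_0$ only at $(r,1)$. Then $\phi$ holds at $(r,0)$. For $h=1$ this system also has no learning. $\square$

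**Lemma 8.** *If $\preceq$ is a partial order of height $h\ge1$, satisfiability for $\mathcal N(\preceq)$ in $\mathcal{QIS}^{pr}_m$ is $\Sigma^0_{2h}$.*

**Proof.** Fix $\mathcal Q$. The *length* of a request is the length of its views. By recursion along $\prec$, call an $i$-request of length $k$ *good* if it belongs to a set $F$ of $i$-requests of length at most $k+d$ with the following property. Each member of $F$ is answered by an infinite quasi-run over $\mathcal Q$ that raises only members of $F$ and good $j$-requests with $j\prec i$. If $i$ is minimal, we also require these quasi-runs to be $(k+d+1)$-bounded.

We claim that $\phi$ is satisfiable iff, for some set $\mathcal Q$ of realisable states,

> $(\dagger)$ some infinite quasi-run over $\mathcal Q$ answers $\phi$ and raises only good requests, those of maximal agents having length at most $2d+1$.

Assume $(\dagger)$. Take that quasi-run together with all the quasi-runs that witness goodness. They form a quasimodel, so Lemma 3 applies.

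Conversely, take a model of $\phi$ and let $\mathcal Q$ contain all realisable states. We show by induction along $\prec$ that every $i$-request raised by an extracted quasi-run is good. If it has length $k$, let $F$ consist of it and all $i$-requests raised by extracted quasi-runs with $i$-budget at most $k+d$. By Lemma 5, each member of $F$ has length at most $k+d$ and is answered by an $i$-focused extracted quasi-run with $i$-budget at most $k+d$. That quasi-run raises only members of $F$ and requests of lower agents, which are good by induction. It is $(k+d+1)$-bounded if $i$ is minimal. The root budget now gives $(\dagger)$.

It remains to count quantifiers. In this class, the requests raised and answered at $n$ depend only on the restriction to $[0,n]$. Let $S$ be a set of requests. By König's lemma the following are equivalent:

- some infinite quasi-run answers a given request (or $\phi$) and raises only members of $S$;
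- some finite quasi-run answers it and has extensions of every greater finite length that raise only members of $S$.

There are finitely many quasi-runs of each finite length. So this condition is $\Sigma^0_{g+2}$ when $S$ is $\Sigma^0_g$, where $\Sigma^0_0$ means decidable.

For minimal agents goodness is decidable, by Lemma 4. Each request has finitely many candidate sets $F$. By induction, goodness is therefore $\Sigma^0_{2g}$ for an agent whose longest descending chain has $g$ steps.

Thus goodness is $\Sigma^0_{2h}$ for maximal agents and $\Sigma^0_{2h-2}$ for the others. Write $(\dagger)$ as a finite disjunction over sets $F_0$ of requests of maximal agents of length at most $2d+1$. Each disjunct says that all members of $F_0$ are good, and that some infinite quasi-run answers $\phi$ while raising only members of $F_0$ and good requests of non-maximal agents. Both statements are $\Sigma^0_{2h}$. Finally, there are finitely many sets $\mathcal Q$, and realisability is $\Pi^0_1$. All these steps are uniform in $\phi$ and $\preceq$. $\square$

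When two agents may be nested in either order, this recursion has no base. One agent can then carry a requirement to every later cell of the other.

**Lemma 9.** *If $i\preceq j\preceq i$ with $i\ne j$, one-variable satisfiability is $\Sigma^1_1$-hard in $\mathcal{QIS}^{pr}_m$ and in $\mathcal{QIS}^{nl,pr}_m$.*

**Proof.** Take $W$ as in Section 4.2. A letter of $\Sigma$ is now a *label* in $\{0,1,2\}$, possibly *flagged*. Write $[\sigma]$ for "the label is $\sigma$" and $\mathit{flag}$ for "the letter is flagged". Let $M$ halt exactly on the words that violate one of these conditions:

(i) for each finite prefix, the sequence of labels with consecutive repetitions deleted lies in $W$;

(ii) if position $n$ is flagged, then the label changes to $2$ at some position in $(n,2n]$.

Any violation shows on a finite prefix, so such a machine exists. With a new letter $q$, put

$$
\begin{aligned}
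\gamma&:=\bar K_iq\wedge K_i(q\leftrightarrow\bigcirc q),\\
\beta&:=\bigvee_\sigma K_i[\sigma]\wedge\big([2]\to\bar K_i(\mathit{flag}\wedge\neg q)\big)\wedge(\neg q\to\chi_j),\\
\phi&:=K_is\wedge\bigcirc[2]\wedge\gamma\wedge K_i\big(q\to\mathsf G_jK_i(\beta\wedge\bigcirc\gamma)\big).
\end{aligned}
$$

Suppose that $\phi$ holds at a point of the $i$-cell $c_0$ in a system with perfect recall. Call an $i$-cell *late* if its past contains $c_0$. We show by induction on the length of the past that every late cell satisfies $\gamma$ and $K_i(\beta\wedge\bigcirc\gamma)$.

Let the past of $c$ end with $c_0,\dots,c_l=c$. All these cells satisfy $\gamma$: the first by $\phi$, and the others by the induction hypothesis for their predecessors. So $c$ contains a point satisfying $q$. Its run passes through $c_0,\dots,c_l$, and $q$ is constant on that stretch. Hence the run satisfies $\mathsf G_jK_i(\beta\wedge\bigcirc\gamma)$ while in $c_0$, and Lemma 1(b) completes the step.

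In particular each late cell has a single label. Let $u(c)$ be the sequence of labels of $c_0,\dots,c_l$ with consecutive repetitions deleted. By $\bigcirc[2]$, some late cell has label $2$.

Given any such cell $c$, take a run through a point of $c$ satisfying $\mathit{flag}\wedge\neg q$. From its entry into $c_0$, where $s$ holds, this run visits only late cells. So it satisfies $\neg q$, and hence $\chi_j$, from then on. By Lemma 2(a) its word satisfies (i) and (ii). It therefore reaches a late cell $c'$ with label $2$ such that $u(c')$ properly extends $u(c)$ and lies in $W$. Iterating gives a recurrent word.

Conversely, let $w$ be recurrent. For each $n$ with $w(n)=2$, let $n^+$ be the next such position. Form $w_n$ by stretching the letter at position $n$ over the positions $n,\dots,n^+$, and flag position $n^+$ only. The next $2$ is then at position $2n^+-n$. Since $w$ has no consecutive repetitions, $w_n$ satisfies (i) and (ii).

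Take disjoint $j$-bundles for the words $w_n$, and choose a run $r_n$ in each. Add a run $r$ with labels $w$ that forms a single $j$-cell. Let $s$ and $p_j$ hold on $r$ at time $0$ only, and let $q$ hold exactly on $r$. Let the $i$-cell $c_k$ consist of $(r,k)$ and the points of the runs $r_n$ that come from position $k$ of $w$.

All these runs traverse $c_0,c_1,\dots$ in order, so the system has perfect recall and no learning. Both $\beta$ and $\gamma$ hold throughout each $c_k$. Since $w$ begins with $02$, Lemma 1(d) shows that $\phi$ holds at $(r,0)$. $\square$

Lemmas 6–9 prove the first column of Theorem 1, and Corollary 2.

### 5.2 The Class $\mathcal{QIS}^{nl}_m$

**Lemma 10.** *Let $\preceq$ be a partial order of height at least $1$. In $\mathcal{QIS}^{nl}_m$, satisfiability is $\Sigma^0_1$-hard for one-variable formulas and $\Sigma^0_1$ for monadic formulas. For all of $\mathcal N(\preceq)$ it is decidable relative to the halting problem.*

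**Proof.** Let $j\prec i$ and $\Sigma=\{0,1\}$. Given a machine $M_0$ with blank input, define $M$ as follows. On a word beginning with $0^k1$, it simulates $k$ steps of $M_0$ within those $k+1$ squares. It then loops if $M_0$ has halted, and halts otherwise. Put

$$\phi=s\wedge\mathsf U_i(\chi_j,[1]).$$

By Lemmas 1(c) and 2(a), a model of $\phi$ yields a finite word that contains $1$ and is not rejected. So $M_0$ halts. Conversely, suppose that $M_0$ halts within $k$ steps. Take the $j$-bundle for $0^k1^\omega$, and make the times $0,\dots,k$ of $r_0$ an $i$-cell, with $p_i$ true exactly there. By Lemma 1(e), $\phi$ holds at $(r_0,0)$.

For the upper bounds, take a model of an arbitrary sentence $\phi\in\mathcal N(\preceq)$. In this class all stays are finite. So (7) can be met with finite budgets, chosen from the top downwards. Start with one such extracted quasi-run answering $\phi$, and process the agents so that $i$ comes before $j$ whenever $j\prec i$.

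At agent $i$, let $\ell$ be the largest $i$-budget used so far. Extracted quasi-runs with $i$-budget at most $\ell$ raise only finitely many $i$-requests altogether. For each of these, add an answering quasi-run whose budget is finite, $i$-focused, and at most $\ell$ on $i$ (Lemma 5). The added quasi-runs raise no requests of agents processed earlier.

The result is a finite quasimodel with finite budgets. With Lemma 3, $\phi$ is satisfiable iff, for some $L$ and some set $\mathcal Q$ of realisable states, there is a quasimodel of $L$-bounded quasi-runs over $\mathcal Q$. By Lemma 4 the existence of $L$ is $\Sigma^0_1$ for each of the finitely many sets $\mathcal Q$. Both upper bounds follow. $\square$

With mutual nesting, finite stays on infinitely many runs can together cover all of time.

**Lemma 11.** *If $i\preceq j\preceq i$ with $i\ne j$, one-variable satisfiability in $\mathcal{QIS}^{nl}_m$ is $\Sigma^1_1$-hard.*

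**Proof.** Take $\chi_i$ for the machine $M_W$ and a new unary predicate $P$. Put

$$
\begin{aligned}
\psi&:=K_i\big(\chi_i\wedge\exists x\neg P(x)\wedge\forall x(P(x)\to\bigcirc P(x))\big),\\
\phi&:=s\wedge\forall x\,\bar K_i\,\mathsf U_j\big(\psi,\ K_i(P(x)\wedge[2])\big).
\end{aligned}
$$

Suppose that $\phi$ holds at $(r,n_0)$. By Lemma 1(c), each individual $a$ has a point $(r',n')\sim_i(r,n_0)$ and a number $k(a)$ such that $\psi$ holds at $(r',n'+l)$ for $l\le k(a)$, and $K_i(P(a)\wedge[2])$ holds at the last of these points.

These points satisfy $\mathit{tick}_i$. By Lemma 1(a), no learning and induction on $l$, we get $(r',n'+l)\sim_i(r,n_0+l)$ for $l\le k(a)$. So $\psi$ holds on $r$ from $n_0$ to $n_0+k(a)$, and $P(a)\wedge[2]$ holds at $n_0+k(a)$.

At that time some $a'$ falsifies $P$. Since $P$ persists along this interval, $k(a')>k(a)$. Hence the numbers $k(a)$ are unbounded. So $\chi_i$ holds on $r$ from $n_0$ onwards and $[2]$ holds infinitely often. By Lemma 2(a), the word spelt from $n_0$ is recurrent.

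Conversely, take the $i$-bundle for a recurrent word $w$, and put $P=\{0,\dots,n\}$ at time $n$. For each $a$ choose $k(a)\ge a$ with $w(k(a))=2$. Make the times $0,\dots,k(a)$ of $r_a$ a $j$-cell, and let $p_j$ hold exactly on these cells. By Lemma 1(e), $\phi$ holds at time $0$. $\square$

Lemmas 6, 10 and 11 prove the second column of Theorem 1.

### 5.3 The Class $\mathcal{QIS}^{nl,pr}_m$

Here both $\mathsf G$ and $\mathsf U$ are available. One subordinate agent can check a computation while another enforces recurrence.

**Lemma 12.** *If $\preceq$ is a partial order with at least two non-maximal agents, one-variable satisfiability in $\mathcal{QIS}^{nl,pr}_m$ is $\Sigma^1_1$-hard.*

**Proof.** Let $j\ne j'$ be non-maximal. Choose maximal agents $i\succ j$ and $i'\succ j'$, possibly equal. Let $\mathsf U'_{j'}$ be $\mathsf U_{j'}$ with $\neg p_{j'}$ in place of $p_{j'}$. With $\chi_j$ for $M_W$, put

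$$\phi:=s\wedge\mathsf G_i\chi_j\wedge\mathsf G_{i'}\big(\mathsf U_{j'}(\top,[2])\vee\mathsf U'_{j'}(\top,[2])\big).$$

By Lemmas 1 and 2, a model of $\phi$ yields a recurrent word.

Conversely, take the $j$-bundle for a recurrent word. Make $r_0$ a single cell for both $i$ and $i'$, with $p_i$ and $p_{i'}$ true at time $0$ only. Cut $r_0$ after each $2$ to obtain $j'$-cells, and let $p_{j'}$ hold on every other one. By Lemma 1(d) and (e), $\phi$ holds at $(r_0,0)$. $\square$

A single subordinate agent cannot do both jobs, because its blocks can be shortened.

**Lemma 13.** *If $\preceq$ is a partial order with exactly one non-maximal agent $j$, satisfiability for $\mathcal N(\preceq)$ in $\mathcal{QIS}^{nl,pr}_m$ is $\Sigma^0_2$.*

**Proof.** In this class, the $i$-requests raised by a quasi-run depend only on the set of sequences of $i$-parts of its threads. So a quasi-run that answers an $i$-request raised by $\rho$ raises the same $i$-requests as $\rho$.

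Call a request *finite* if its views are finite. We claim that $\phi$ is satisfiable iff there are a number $N$ and a finite set $\mathfrak F$ of infinite quasi-runs, over a set of realisable states, such that:

(A) $\phi$, and every finite request raised in $\mathfrak F$, is answered in $\mathfrak F$;

(B) in each member, every agent other than $j$ has finitely many blocks;

(C) if a member has infinitely many $j$-blocks, they have length at most $N$. Moreover, for each $k$, every $j$-request raised by its restriction to the first $k$ of them is answered by a finite quasi-run that raises only $j$-requests and has $j$-blocks of length at most $N$.

*Necessity.* Take a model of $\phi$ and extract a quasi-run answering $\phi$ with the root budget. For each maximal $i$, only finitely many $i$-requests are raised with $i$-budget $2d+1$. Add an $i$-focused answer to each, by Lemma 5. Then add a $j$-focused answer to each of the finitely many finite $j$-requests raised so far. This gives a set $\mathfrak F$ satisfying (A) and (B). Choose also a $j$-focused answer to each infinite request raised in $\mathfrak F$. As $j$ is minimal, these raise only $j$-requests.

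We now shorten all the chosen quasi-runs. In each, mark the endpoints of all blocks and the time at which it gives the answer for which it was chosen. Let $n<n'$ be consecutive marked times with $n'>n+1$. The interval $[n,n']$ lies in one block of every agent. Replace it by a shortest quasi-run of length at least $2$ that has one block per agent and the same set of pairs (first type, last type).

Do this for all such intervals at once. The new threads arise from old ones by replacing each such stretch by any thread of its replacement with the same first and last types. The result is a quasi-run with the same views, and it still gives its chosen answer.

There are finitely many sets of pairs of types, so the replacements have bounded length. Agents other than $j$ have at most $2d+2$ blocks, so each $j$-block contains boundedly many marked times. Hence one number $N$ bounds all finite $j$-blocks in all the shortened quasi-runs. Restricting the answers to infinite requests gives (C).

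*Sufficiency.* Replace each member of $\mathfrak F$ by the limit of its finite restrictions. This preserves (A)–(C). By König's lemma, in a limit quasi-run an infinite sequence of $j$-parts belongs to some thread as soon as each of its finite prefixes does.

Consider an infinite request raised by a member $\rho$ in its $l$-th $j$-block. For each $k\ge l$, truncate its views to $k$ entries. By (C), the truncated request is answered by a quasi-run of the stated kind, with a distinguished thread and time. There are finitely many such answers for each $k$, and an answer for $k+1$ restricts to an answer for $k$.

König's lemma gives an infinite chain of answers. Its limit has the same sequences of $j$-parts as $\rho$, since the finite prefixes agree. So the limit answers the original request and raises only requests raised by $\rho$. Adding all these limits to $\mathfrak F$ gives a quasimodel, and Lemma 3 applies.

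*Complexity.* Guess $\mathcal Q$ and $N$. For each member of $\mathfrak F$, guess whether it has infinitely many $j$-blocks, and guess an initial segment. The segment is to contain the answers needed for (A) and to meet every block of each agent that has finitely many blocks. Condition (A) is decidable from these finite data.

It remains to say that the states in $\mathcal Q$ are realisable, and that each segment has an infinite extension over $\mathcal Q$ that obeys the guess. The extension may open no new blocks, except that in the infinite case it opens $j$-blocks subject to (C). These requirements are decidable conditions on finite restrictions, so by König's lemma the existence of an extension is $\Pi^0_1$. The whole statement is $\Sigma^0_2$. $\square$

Lemmas 6, 7, 9, 12 and 13 prove the third column. This completes the proof of Theorem 1.

## 6. Conclusions and Further Work

In an asynchronous system a cell can contain an unbounded stretch of a run, so knowledge can act as a temporal operator. Perfect recall lets it simulate *always*, and no learning lets it simulate *until*. A second agent nested inside the first is enough to destroy axiomatisability. Theorem 1 gives the exact cost of every nesting preorder.

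Some questions remain. At height $0$ we prove recursive enumerability, but we give no explicit calculus. We have not classified the classes that combine no learning with a unique initial state. Finally, Lemmas 9 and 11 use nests of four and three alternating agents respectively, and we do not know the least alternation depth at which $\Pi^1_1$-hardness appears.
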